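# Fixed-time stabilization of an overhead crane with a flexible cable carrying a light load or no load

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the linearized PDE-ODE model of an overhead crane whose cable has an affine tension, the acceleration of the load being neglected. Wijnand, d'Andréa-Novel and Rosier stabilized it in finite time for each load mass $m>0$. We ask what happens as $m\to0$, when the wave equation degenerates. In a natural $H^2$-type norm, their closed loop amplifies some arbitrarily small states by a factor equivalent to $\ln(\rho/m)/(2\pi^2)$, where $\rho$ is the mass of the cable. We then show that the kernel linking the two ends of the cable is monotone, so that the crane obeys a maximum principle. For every $m\ge0$, this yields a discontinuous, time-invariant feedback which stops the crane in any prescribed time larger than the round-trip time of a wave, from every initial state and despite a bounded disturbance on the platform. The closed loop is well-posed, and its stability is uniform for $m$ in bounded sets, including $m=0$. The feedback uses the full state, the value of $m$ and a bound on the disturbance.

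**Mathematics Subject Classification:** 93C20, 93D15, 93D40.

**Keywords:** Fixed-time stability; PDE-ODE system; degenerate wave equation; heavy chain; maximum principle; sliding mode.

## 1. Introduction

### 1.1. Stabilization of a crane whose load varies

A crane with a flexible cable is a standard example of a PDE coupled to an ODE. Its stabilization is usually studied for a fixed positive load, whose weight keeps the wave speed away from zero. But a crane also carries light loads, and it travels empty. It is therefore natural to ask whether finite-time stabilization survives when the load vanishes.

### 1.2. Crane model

We use the model of [2, 15]. A cable of length $1$ and linear density $\rho$ hangs from a platform located at $X_{\rm p}(t)$ and carries a mass $m$. Displacements are small and the acceleration of the load is neglected. After a preliminary feedback, the horizontal displacement $y(s,t)$ satisfies

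$$y_{tt}=(d(s)y_s)_s,\qquad (dy_s)(0,t)=0,\qquad y(1,t)=X_{\rm p}(t),\qquad \ddot X_{\rm p}=U+\delta, \tag{1.1}$$

where $d(s)=gs+gm/\rho$ and $U$ is the control. We have added an unknown measurable disturbance $\delta$, with a known bound $|\delta(t)|\le\bar\delta$, and we allow $m=0$. The angle of the cable at the platform is $\theta(t)=y_s(1,t)$. The travel time of a wave along the cable is $\tau=\int_0^1d(s)^{-1/2}ds$, which is finite even for $m=0$.

### 1.3. Earlier control results for the crane and the heavy chain

For $m>0$, asymptotic stabilization was proved in [2] and exponential stabilization in [3]. Finite-time stabilization was obtained in [4] for a constant tension, which approximates a very heavy load.

The affine tension was treated by Wijnand, d'Andréa-Novel and Rosier [15]. They use the backstepping transformation of [6], prove that its inverse kernels are nonnegative, and impose a finite-time stable ODE on a scalar variable $\phi$. Their settling time depends on the initial state, they take $\delta=0$, and their change of variables is undefined for $m=0$.

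For $m=0$ the cable is the classical heavy chain. Petit and Rouchon [10] parametrized its motions by that of the lower end and solved the motion planning problem in open loop. With a force acting directly on the upper end, boundary damping gives exponential decay [1]. Krstic [9] recently reached any prescribed exponential rate by backstepping. He also shows that the chain lies outside the class covered by [6].

### 1.4. Relay feedback and Volterra equations

The multivalued sign function is a classical means of rejecting disturbances. It is used in [12] for a $2\times2$ hyperbolic system, and in [5] for the exponential stabilization of a crane whose tension is bounded below.

We borrow three ideas. The lower end is used as a coordinate, as in [10]. The switching variable is a terminal sliding variable [14], with two powers as in fixed-time design [11]. Finally, we use the convexity inequality for Volterra operators with a nonincreasing kernel [8, 17].

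### 1.5. Fixed-time stability, uniformly in the load

A closed-loop system is *fixed-time stable in time $T$* if the origin is Lyapunov stable and every solution vanishes for $t\ge T$. The stability is *uniform for $m\in[0,m_0]$* if the states satisfy $\|\mathbf z(t)\|\le\gamma(\|\mathbf z(0)\|)$ with a function $\gamma$ of class $\mathcal K$ independent of $m$. Class $\mathcal K$ means continuous, increasing and zero at zero.

We write $\lfloor x\rceil^\alpha=\operatorname{sgn}(x)|x|^\alpha$. We set $\operatorname{Sign}x=\{\operatorname{sgn}x\}$ for $x\ne0$ and $\operatorname{Sign}0=[-1,1]$.

### 1.6. Aim and structure of the paper

The main result is Theorem 4.3. For every $m\ge0$ and every $T>2\tau$, it gives a discontinuous state feedback, depending on $m$, $T$ and $\bar\delta$, under which (1.1) is well-posed and fixed-time stable in time $T$ in the space $\mathcal H$ of Section 2. The stability is uniform for bounded $m$, and the threshold $2\tau$ is optimal. Theorem 4.1 gives the same conclusion in the energy space when a force acts directly on the cable. For $m=0$, this is the plant of [9].

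By contrast, Theorem 5.1 shows that the stability obtained in [15] is not uniform as $m\to0$. It gives the sharp asymptotics of the amplification on the invariant subspace $\phi=\dot\phi=0$.

Section 2 turns the cable into a radial wave equation. Section 3 computes the kernel and proves the maximum principle. The feedback laws are studied in Section 4, the amplification in Section 5, and Section 6 concludes.

Throughout, $m_0>0$ is arbitrary and $m\in[0,m_0]$. The letter $C$ denotes constants depending only on $\rho$, $g$, $m_0$, $\bar\delta$ and a design parameter $\varepsilon>0$.

## 2. Derivation of the radial wave equation

### 2.1. Change of the space variable

Set $r=2\sqrt{d(s)}/g$ and $z(r,t)=y(s,t)$. Then $r\in[a,b]$, where

$$a=2\sqrt{\frac{m}{\rho g}},\qquad b=2\sqrt{\frac{m+\rho}{\rho g}},\qquad \tau=b-a.$$

Both $b$ and $\tau$ are bounded above and below for $m\in[0,m_0]$. With $\Delta=\partial_r^2+r^{-1}\partial_r$, the cable satisfies

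$$z_{tt}=\Delta z,\qquad z_r(a,t)=0,\qquad z(b,t)=X_{\rm p}(t),\qquad z_r(b,t)=\sqrt{d(1)}\,\theta(t).$$

This is the radial wave equation on a planar annulus $\Omega$. If $a=0$, then $\Omega$ is a disc and the condition at $r=a$ is omitted.

Let $\mathcal E$ be the space of radial pairs $\mathbf w=(w^0,w^1)\in H^1(\Omega)\times L^2(\Omega)$, with

$$\|\mathbf w\|_{\mathcal E}^2=|w^0(b)|^2+E(\mathbf w),\qquad E(\mathbf w)=\int_a^b\big(|w^0_r|^2+|w^1|^2\big)\,r\,dr.$$

Let $\mathcal H$ be the space of radial pairs $\mathbf z=(z^0,z^1)\in H^2(\Omega)\times H^1(\Omega)$ such that $z^0_r(a)=0$ if $a>0$, with

$$\|\mathbf z\|_{\mathcal H}^2=|z^0(b)|^2+\|(z^1,\Delta z^0)\|_{\mathcal E}^2.$$

In the original variables,

$$\|\mathbf z\|_{\mathcal H}^2=X_{\rm p}^2+\dot X_{\rm p}^2+\frac2g\int_0^1\big(d\,y_{st}^2+|(dy_s)_s|^2\big)\,ds.$$

For each $m>0$, this is the state space of [15], with an equivalent norm. A *trajectory of the crane* is a solution such that $\mathbf z=(z,z_t)\in C(\mathbb R_+;\mathcal H)$, $X_{\rm p}\in H^2_{\rm loc}$ and $\theta\in H^1_{\rm loc}$. The solutions constructed in [15] have this regularity.

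### 2.2. The incoming wave as an input

Consider the system

$$w_{tt}=\Delta w,\qquad w_r(a,t)=0,\qquad (w_t+w_r)(b,t)=W(t). \tag{2.1}$$

For data in $\mathcal E$ and $W\in L^2_{\rm loc}(\mathbb R_+)$, the energy method gives a unique weak solution $\mathbf w=(w,w_t)\in C(\mathbb R_+;\mathcal E)$ with $w(b,\cdot)\in H^1_{\rm loc}$. It satisfies

$$\frac{dE}{dt}=2b\,w_t(b,t)\big(W-w_t(b,t)\big)\le\frac b2W^2,\qquad \frac{d}{dt}\Big(w(b,t)+\frac1b\int_a^bw_t\,r\,dr\Big)=W.$$

Hence

$$\|\mathbf w(t)\|_{\mathcal E}^2\le C\big(\|\mathbf w(0)\|_{\mathcal E}^2+\|W\|_{L^1(0,t)}^2+\|W\|_{L^2(0,t)}^2\big). \tag{2.2}$$

The trajectories of the crane are exactly the functions $z=z^0+\int_0^tw$, where $(z^0,z^1)\in\mathcal H$ and $w$ solves (2.1) with data $(z^1,\Delta z^0)$. The input is then

$$W=\ddot X_{\rm p}+\sqrt{d(1)}\,\dot\theta. \tag{2.3}$$

## 3. Kernel calculation and maximum principle

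### 3.1. The kernel

For $p\in\mathbb C$, let $u(r,p)$ solve $\Delta u=p^2u$ with $u(a,p)=1$ and $u_r(a,p)=0$, and put $v=u_r/p$. Both are entire in $p$, with $u$ even and $v$ odd. Set $c=\sqrt{a/b}$ and

$$F(\xi)=\frac1{\pi b}\int_0^1\frac{(a+\xi\eta)\sqrt{2b-\xi+\xi\eta}}{\sqrt{2a+\xi\eta}}\,\frac{d\eta}{\sqrt{\eta(1-\eta)}},\qquad 0<\xi\le2\tau.$$

**Proposition 3.1.** *The function $k=F'$ is positive and nonincreasing on $(0,2\tau)$, with $k(2\tau^-)=c/(4b)$ and*

$$0\le-k'(\xi)\le C\big(\xi^{-3/2}+(2\tau-\xi)^{-1/2}\big). \tag{3.1}$$

*Let $\Lambda$ be the measure on $[0,2\tau]$ with density $k$ and an atom of mass $c$ at $0$. Then $\Lambda$ is a probability measure, and*

$$(u+v)(b,p)=\int e^{p(\tau-\xi)}\,d\Lambda(\xi). \tag{3.2}$$

*Proof.* If $a=0$, then $k(\xi)=\frac1{\pi b}\sqrt{(2b-\xi)/\xi}$ and $(u+v)(b,p)=(I_0+I_1)(pb)$. The assertions follow from the integral representations of $I_0$ and $I_1$. Assume now that $a>0$.

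Put $A=2a+\xi\eta$. Then $bF$ is the mean, for the arcsine law in $\eta$, of the product $G_1G_2$, where

$$G_1=\sqrt A-\frac a{\sqrt A},\qquad G_2=\sqrt{2b-\xi(1-\eta)}=\sqrt{A+2\tau-\xi}.$$

Both factors are positive and concave in $\xi$. The first increases and the second decreases. The three terms of $\partial_\xi^2(G_1G_2)$ are therefore nonpositive. Using $A\ge\max(2a,\xi\eta)$ and $G_1\le\sqrt A\le G_2\le\sqrt{2b}$, we get

$$0\le-\partial_\xi^2(G_1G_2)\le\sqrt{2b}\,\xi^{-3/2}+\xi^{-1}+\tfrac14(2\tau-\xi+\xi\eta)^{-1}.$$

The arcsine mean of $(\alpha+\beta\eta)^{-1}$ is $(\alpha(\alpha+\beta))^{-1/2}$, which gives (3.1).

At $\xi=2\tau$ we have $G_1G_2=a+2\tau\eta$ and $\partial_\xi(G_1G_2)=\eta-\frac12+\frac a{2A}$. Taking means gives $F(2\tau)=1$ and $k(2\tau^-)=c/(4b)$. Since $F(0^+)=c$, the measure $\Lambda$ is a probability measure.

It remains to prove (3.2). From $u_r=pv$ and $v_r=pu-v/r$ we obtain $|u|^2+|v|^2\le e^{2(r-a)|\operatorname{Re}p|}$. By the Paley–Wiener–Schwartz theorem, $e^{-\tau p}(u+v)(b,p)$ is the Laplace transform of a distribution $\tilde\Lambda$ supported in $[0,2\tau]$. Its total mass, the value at $p=0$, is $1$.

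In terms of modified Bessel functions, $u=pa\,[K_1(pa)I_0(pr)+I_1(pa)K_0(pr)]$. Thus, for $p>0$,

$$\begin{aligned}\frac{e^{-\tau p}}p(u+v)(b,p)={}&\big[ae^{pa}K_1(pa)\big]\big[e^{-pb}(I_0+I_1)(pb)\big]\\&-e^{-2\tau p}\big[ae^{-pa}I_1(pa)\big]\big[e^{pb}(K_1-K_0)(pb)\big].\end{aligned}$$

By the standard integral representations [16], each bracket is the Laplace transform of a locally integrable function on $\mathbb R_+$. The first two of these functions are

$$\frac{a+\xi}{\sqrt{\xi(2a+\xi)}}\qquad\text{and}\qquad\frac1{\pi b}\sqrt{\frac{(2b-\xi)_+}{\xi}},$$

and their convolution equals $F$ on $(0,2\tau)$. So the primitive of $\tilde\Lambda$ is a function, equal to $F$ on $(0,2\tau)$ and to $1$ beyond $2\tau$. Hence $\tilde\Lambda=\Lambda$. ∎

**Remark 1.** For $m>0$, after a change of variable and multiplication by a positive weight, $k$ consists of the kernels $L^{\beta\beta}(1,\cdot)$ and $L^{\beta\alpha}(1,\cdot)$ of [15] placed end to end. Its positivity is thus proved there. The additional property needed here is its monotonicity.

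The proof of (3.2) applies with any $r>a$ in place of $b$. Taking the even part in $p$ gives

$$u(r,p)=\int e^{pt}\,d\Theta_r(t), \tag{3.3}$$

where $\Theta_r$ is a symmetric probability measure on $[-(r-a),r-a]$.

Since $k$ is nonincreasing, there is a **positive** measure $\nu$ on $(0,2\tau]$ with $\nu((\xi,2\tau])=k(\xi)$. For a function $h$ on $(-2\tau,\infty)$ and for $t>0$, define $\mathcal Dh=\frac d{dt}(\Lambda*h)$. If $h$ is $C^1$, Fubini's theorem gives

$$\mathcal Dh(t)=c\,\dot h(t)+\int\big(h(t)-h(t-\xi)\big)\,d\nu(\xi). \tag{3.4}$$

Let $\Lambda_1$ be the measure $\xi\,d\nu(\xi)$ plus an atom of mass $c$ at $0$. It is a probability measure, because $\int\xi\,d\nu=\int k\,d\xi$.

### 3.2. The motion of the lower end as a coordinate

For an interval $J$, let $Y(J)$ be the space with norm

$$\|h\|_{Y(J)}=\|h\|_{H^{1/2}(J)}+\sqrt a\,\|h\|_{H^1(J)}.$$

Terms carrying a factor $a$ or $\sqrt a$ are omitted when $a=0$. Put $J_0=(-2\tau,0)$, and let $Y_{\rm loc}$ be the set of functions that lie in $Y(-2\tau,T)$ for all $T>0$. Reflection followed by a cutoff extends $Y(J_0)$ into $Y(\mathbb R)$, uniformly in $m$.

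By Proposition 3.1, $k(\xi)\le C\xi^{-1/2}$. Moreover, $\Lambda$, $\Lambda_1$ and $\Theta_b$ consist of atoms of total mass at most $C\sqrt a$ and of densities bounded in $L^{4/3}$. Hence

$$\begin{aligned}(\Lambda*|h|)(0)+(\Lambda_1*|h|)(0)+(\Theta_b*|h|)(-\tau)&\le C\big(\|h\|_{L^4(J_0)}+\sqrt a\,\|h\|_{L^\infty(J_0)}\big)\\&\le C\|h\|_{Y(J_0)}.\end{aligned} \tag{3.5}$$

By (3.4), the symbol of $\mathcal D$ has modulus at most $c|\omega|+\int\min(2,|\omega|\xi)\,d\nu\le c|\omega|+C|\omega|^{1/2}$. So $\mathcal D$ is bounded from $Y(-2\tau,T)$ to $L^2(0,T)$.

We use the notation

$$\hat h(\omega)=\int h(t)e^{-i\omega t}dt,\qquad [h]_J^2=\iint_{J\times J}\frac{|h(t)-h(t')|^2}{|t-t'|^2}\,dt\,dt',$$

so that $[h]^2_{\mathbb R}=\int|\omega||\hat h|^2d\omega$.

**Proposition 3.2.** *There is an isomorphism $\Pi:\mathcal E\to Y(J_0)$, with $\|\Pi\|+\|\Pi^{-1}\|\le C$, that has the following properties.*

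*(i) The relation $\Pi\mathbf w(t)=f(t+\cdot)$ for $t\ge0$ is a bijection between the solutions of (2.1), with arbitrary data and inputs, and the functions $f\in Y_{\rm loc}$. Moreover,*

$$w(r,t)=(\Theta_r*f)(t-\tau),\qquad W=\mathcal Df. \tag{3.6}$$

*(ii) The function $\Pi\mathbf w$ has an extension $\tilde f\in\mathbb R+Y(\mathbb R)$ with $[\tilde f]^2_{\mathbb R}\le2\pi^2E(\mathbf w)$. Every extension $\tilde f\in Y(\mathbb R)$ satisfies $2\pi^2E(\mathbf w)\le[\tilde f]^2_{\mathbb R}+Ca\|\tilde f'\|^2_{L^2}$.*

Thus $f(t)=w(a,t+\tau)$ is the motion of the lower end, predicted a time $\tau$ ahead.

*Proof.* We use the Weber expansion, which is the Hankel expansion if $a=0$ (see [13, Chs. III–IV]; for $a>0$ the Weyl function is $K_0(pa)/(paK_1(pa))$). Let

$$M(x)=\frac{\pi^2}4\,|xH^{(1)}_1(x)|^2,\qquad M(0)=1.$$

The expansion states that $h\mapsto\tilde h(\omega)=\int_a^\infty h(r)u(r,i\omega)\,r\,dr$ is unitary from $L^2((a,\infty),r\,dr)$ onto $L^2(\mathbb R_+,\omega\,d\omega/M(a\omega))$, and that it turns the Neumann operator $-\Delta$ into multiplication by $\omega^2$.

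We have $M'(x)=-\frac{\pi^2x^2}4\frac d{dx}|H_0^{(1)}(x)|^2$, which is positive by Nicholson's formula [16, §13.73]. Together with the expansions of $H_1^{(1)}$ at $0$ and at infinity, this gives

$$\max(1,x/C)\le M(x)\le1+Cx. \tag{3.7}$$

For $q\in Y(\mathbb R)$, set $w^q(r,\cdot)=\Theta_r*q$. Suppose first that $\hat q\in C_c^\infty(\mathbb R\setminus\{0\})$. By (3.3), $w^q$ is a superposition of the modes $u(r,i\omega)e^{i\omega t}$, and Parseval's identity gives

$$\int_a^\infty\big(|w^q_r|^2+|w_t^q|^2\big)\,r\,dr=\frac1{2\pi^2}\int_{\mathbb R}|\omega|M(a|\omega|)\,|\hat q|^2\,d\omega. \tag{3.8}$$

By (3.2), $w^q$ solves (2.1) with $W=\mathcal D[q(\cdot+\tau)]$. By density and (3.5), both facts extend to all $q\in Y(\mathbb R)$, and $\|\mathbf w^q(t)\|_{\mathcal E}\le C\|q\|_{Y(\mathbb R)}$.

On the cone $|t|<b-r$, the function $w^q$ depends only on the restriction of $q$ to $(-\tau,\tau)$. We may therefore define $S:Y(J_0)\to\mathcal E$ by $S[q(\tau+\cdot)]=\mathbf w^q(0)$, and $\|S\|\le C$.

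The map $S$ is injective. Indeed, zero data give $w^q=0$ on the cone by finite speed of propagation, and $\Theta_r*q\to q$ in $L^2$ as $r\to a$.

It is also onto. Given $\mathbf w\in\mathcal E$, extend $w^0-w^0(b)$ and $w^1$ by zero for $r>b$. Let $\tilde w^0$ and $\tilde w^1$ be their transforms, and put

$$\hat q(\pm\omega)=\frac\pi{M(a\omega)}\big(\omega\tilde w^0(\omega)\mp i\tilde w^1(\omega)\big),\qquad\omega>0.$$

Then $w^q$ has the extended data at $t=0$, so both sides of (3.8) equal $E(\mathbf w)$. Since $|u(r,i\omega)|\le1$, we also have $|\hat q|^2\le CE(\mathbf w)$ on $[-1,1]$. By (3.7), $\|q\|^2_{Y(\mathbb R)}\le CE(\mathbf w)$. Hence $\Pi=S^{-1}$ is given by $\Pi\mathbf w=w^0(b)+q(\tau+\cdot)$, and $\|\Pi\|\le C$. Assertion (ii) follows from (3.7) and (3.8).

For $f\in Y_{\rm loc}$, we have shown that $t\mapsto Sf(t+\cdot)$ is a solution satisfying (3.6). Conversely, let $w$ be a solution. Extend it to $t<0$ by a wave $w^q$ with the same state at $t=0$. On each cone $|t-t_0|<b-r$ with $t_0\ge0$, it coincides with any wave $w^q$ having the same state at $t_0$. Letting $r\to a$, we see that the functions $\Pi\mathbf w(t_0)$ are windows of a single function $f\in Y_{\rm loc}$. ∎

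Now let $z$ be a trajectory of the crane, and let $f$ correspond to $w=z_t$. Let $P$ be the primitive of $f$ such that $(\Theta_b*P)(-\tau)=X_{\rm p}(0)$. The solution associated with $P$ has time derivative $w$. Its difference with $z$ is therefore stationary and zero at $r=b$, so it vanishes. Thus

$$z(r,t)=(\Theta_r*P)(t-\tau),\qquad\mathcal D\dot P=\ddot X_{\rm p}+\sqrt{d(1)}\,\dot\theta. \tag{3.9}$$

In this way, trajectories correspond bijectively to functions $P$ with $\dot P\in Y_{\rm loc}$, and $P(t)=y(0,t+\tau)$. The window $P(t+\cdot)$ on $J_0$ is a linear function of the state $\mathbf z(t)$, and

$$C^{-1}\|\mathbf z(t)\|_{\mathcal H}\le\|P(t+\cdot)\|_{L^\infty(J_0)}+\|\dot P(t+\cdot)\|_{Y(J_0)}\le C\|\mathbf z(t)\|_{\mathcal H}. \tag{3.10}$$

### 3.3. The maximum principle

**Lemma 3.3.** *Let $h\in Y_{\rm loc}$, and let $\zeta$ be a measurable selection of $\operatorname{Sign}h$. Then*

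$$(\Lambda*|h|)(t)\le(\Lambda*|h|)(0)+\int_0^t\zeta\,\mathcal Dh,\qquad t\ge0. \tag{3.11}$$

*If $h\le0$ on $J_0$ and $\mathcal Dh\le0$ a.e. on $\{t\in(0,T):h(t)>0\}$, then $h\le0$ on $(0,T)$.*

*Proof.* Let $j$ be convex, $C^1$ and Lipschitz. For smooth $h$, formula (3.4) and the positivity of $\nu$ give $\mathcal Dj(h)\le j'(h)\mathcal Dh$. By density and (3.5), the integral of this inequality over any interval $[t_1,t_2]\subset\mathbb R_+$ holds for all $h\in Y_{\rm loc}$.

Take $j(x)=((x\pm n^{-1})^2+n^{-4})^{1/2}$ and let $n\to\infty$. The derivative of the continuous function $\Lambda*|h|$ is then a measure bounded above by both $\zeta_+\mathcal Dh$ and $\zeta_-\mathcal Dh$, where $\zeta_\pm$ is the selection equal to $\pm1$ on $\{h=0\}$. It is bounded by their minimum, hence by $\zeta\mathcal Dh$. This proves (3.11).

For the last assertion, add the identity $(\Lambda*h)(t)=(\Lambda*h)(0)+\int_0^t\mathcal Dh$ to (3.11) written with $\zeta_-$. We obtain $\Lambda*h^+\le0$ on $[0,T]$. Since $k>0$, this forces $h^+=0$. ∎

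## 4. Fixed-time stability

Fix $\varepsilon>0$ and set

$$\kappa=\sqrt{\frac{3(2\tau+\varepsilon)}{\varepsilon^3}},\qquad N[h]=\Lambda_1*|h|,\qquad\Gamma[h]=\bar\delta+\kappa\big(1+N[h]^2\big).$$

### 4.1. Fixed-time stability of the PDE

We first close the loop in (2.1) with

$$W(t)\in\delta(t)-\Gamma[f](t)\operatorname{Sign}f(t)\qquad\text{for a.e. }t>0. \tag{4.1}$$

The force on the upper end thus consists of a matched damper, a relay acting on the predicted position of the lower end, and the disturbance.

**Theorem 4.1.** *Let $m\in[0,m_0]$ and $|\delta|\le\bar\delta$. For each $\mathbf w^0\in\mathcal E$, system (2.1), (4.1) has a unique solution on $\mathbb R_+$. It depends continuously on $\mathbf w^0$, uniformly in time, and*

$$\|\mathbf w(t)\|_{\mathcal E}^2\le C\|\mathbf w^0\|_{\mathcal E}\,e^{C\|\mathbf w^0\|_{\mathcal E}},\qquad t\ge0. \tag{4.2}$$

*Moreover, $f=0$ on $(\varepsilon,\infty)$, so that $\mathbf w(t)=0$ for $t\ge2\tau+\varepsilon$. If $f\ge0$ on $J_0$, then $f\ge0$ everywhere.*

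*Proof.* **Claim 1.** *Every solution on $[0,T]$ with $T>\varepsilon$ satisfies $f=0$ on $(\varepsilon,T)$.*

Let $\chi(t)=t_+^2$. For $t>0$ we have $0\le\chi(t)-\chi(t-\xi)\le2t\xi$. By (3.4) and density,

$$\begin{aligned}\mathcal D(\chi f)(t)&=t^2W(t)+2ctf(t)+\int\big(\chi(t)-\chi(t-\xi)\big)f(t-\xi)\,d\nu(\xi)\\&\le t^2W(t)+2tN[f](t).\end{aligned}$$

Where $f>0$, (4.1) gives $W\le-\kappa(1+N[f]^2)$. Since $2x-\kappa x^2\le1/\kappa$, we get

$$\mathcal D(\chi f)(t)\le\frac1\kappa-\kappa t^2\qquad\text{a.e. on }\{f>0\}. \tag{4.3}$$

This bound does not involve the initial state. Define the barrier

$$B(t)=\frac{t+2\tau}\kappa-\frac{\kappa\,t_+^3}3\quad\text{on }[-2\tau,\varepsilon],\qquad B=0\quad\text{on }[\varepsilon,\infty).$$

By the choice of $\kappa$, the function $B$ is Lipschitz and nonnegative. Since $\kappa^2\varepsilon^2\ge1$, we have $\dot B(t')\ge1/\kappa-\kappa t^2$ for $t>0$ and a.e. $t'\le t$. As $\Lambda$ is a probability measure, it follows that $\mathcal DB(t)\ge1/\kappa-\kappa t^2$.

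The function $h=\chi f-B$ is nonpositive on $J_0$, and $h>0$ implies $f>0$. By (4.3) and Lemma 3.3, $\chi f\le B$. The same argument applies to $-f$. Hence $t^2|f(t)|\le B(t)$, which proves the claim.

**Claim 2.** *Estimate (4.2) holds for every solution on $[0,T]$. It still holds, with the same constant, if $N$ is replaced by $\min(N,R)$ in $\Gamma$, for any $R>0$.*

Where $f\ne0$, the functions $W$ and $f$ have opposite signs. So $-\operatorname{sgn}W$ is a selection of $\operatorname{Sign}f$. By (3.11) and (3.5),

$$\int_0^T|W|\le(\Lambda*|f|)(0)\le C\|\mathbf w^0\|_{\mathcal E}.$$

By (3.5) again, $|W|\le C(1+\|\mathbf w\|_{\mathcal E}^2)$. Then (2.2) yields

$$1+\|\mathbf w(t)\|_{\mathcal E}^2\le1+C\|\mathbf w^0\|^2_{\mathcal E}+C\int_0^t|W|\,\big(1+\|\mathbf w\|^2_{\mathcal E}\big).$$

Gronwall's lemma gives (4.2).

**Claim 3.** *A solution exists.*

Fix $T>2\tau+\varepsilon$ and $R>0$, and let $\Gamma_R$ be the truncated gain of Claim 2. The set

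$$\mathcal B=\{W\in L^2(0,T):|W|\le2\bar\delta+\kappa(1+R^2)\}$$

is convex, and it is compact and metrizable for the weak topology. For the given initial state, the map $W\mapsto f$ is affine and bounded into $H^{1/2}(-2\tau,T)$. So weak convergence in $\mathcal B$ implies strong $L^2$ convergence of $f$, and hence of $\Gamma_R[f]$.

A function $\zeta$ with $|\zeta|\le1$ is a selection of $\operatorname{Sign}f$ if and only if $\int\zeta f=\int|f|$. This property passes to the limit when $\zeta$ converges weakly and $f$ strongly. Therefore the map $W\mapsto\delta-\Gamma_R[f]\operatorname{Sign}f$ has a closed graph and nonempty convex values in $\mathcal B$. By the Kakutani–Fan–Glicksberg theorem [7], it has a fixed point.

By Claim 2, the truncation is inactive when $R$ is large. By Claim 1, the state vanishes near $T$. Since $|\delta|\le\Gamma$, the extension by zero is a solution on $\mathbb R_+$.

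**Claim 4.** *The solution is unique and depends continuously on $\mathbf w^0$.*

Take two solutions with data in a fixed ball. Write $W_i=\delta-\Gamma_i\zeta_i$ with $\zeta_i\in\operatorname{Sign}f_i$, and put $h=|f_1-f_2|$. By monotonicity, there is a selection $\zeta$ of $\operatorname{Sign}(f_1-f_2)$ with $\zeta(\zeta_1-\zeta_2)=|\zeta_1-\zeta_2|$. Hence

$$\zeta(W_1-W_2)\le-|W_1-W_2|+2|\Gamma_1-\Gamma_2|\le-|W_1-W_2|+L\,\Lambda_1*h,$$

where, by (4.2), $L$ is a constant for data in the ball. By (3.11),

$$(\Lambda*h)(t)+\int_0^t|W_1-W_2|\le(\Lambda*h)(0)+L\int_{-2\tau}^th.$$

Multiply by $pe^{-pt}$ and integrate over $\mathbb R_+$. With $Q(p)=p\int e^{-p\xi}d\Lambda=cp+\int(1-e^{-p\xi})\,d\nu$, we obtain

$$(Q(p)-L)\int_0^\infty e^{-pt}h+\int_0^\infty e^{-pt}|W_1-W_2|\le C(1+L)\|\mathbf w_1^0-\mathbf w^0_2\|_{\mathcal E}.$$

Either $c>0$ or $\nu$ has infinite mass, so we can fix $p$ with $Q(p)\ge L$. The $W_i$ are bounded and vanish after $2\tau+\varepsilon$. Thus both $\|W_1-W_2\|_{L^1}$ and $\|W_1-W_2\|^2_{L^2}$ are $O(\|\mathbf w_1^0-\mathbf w_2^0\|_{\mathcal E})$. The claim follows from (2.2).

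Finally, $\mathcal D(-f)=-W\le0$ where $f<0$. Lemma 3.3 applied to $-f$ gives the assertion on positivity. ∎

### 4.2. Fixed-time stability of the complete system

With $P$ as in (3.9), set

$$\psi(P)=\frac{2\pi}\varepsilon\big(\lfloor P\rceil^{3/4}+\lfloor P\rceil^{5/4}\big),\qquad\sigma=\dot P+\psi(P).$$

The substitution $P=x^4$ shows that $\int_0^\infty dP/\psi(P)=\varepsilon$. The feedback law for the crane is

$$U\in-\sqrt{d(1)}\,\dot\theta-\mathcal D[\psi(P)]-\Gamma[\sigma]\operatorname{Sign}\sigma. \tag{4.4}$$

Since $\psi$ is not Lipschitz, we need a regularity lemma.

**Lemma 4.2.** *Let $J=(t_0,t_1)$, with $2\tau\le|J|\le4\tau+2\varepsilon$. There is a function $\gamma_0$ of class $\mathcal K$, independent of $m\in[0,m_0]$, with the following properties.*

*(i) If $\dot P\in Y(J)$, then $\|\psi(P)\|_Y\le\gamma_0(\|P\|_{L^\infty}+\|\dot P\|_Y)$.*

*(ii) If $P_n\to P$ uniformly and $\dot P_n$ is bounded in $Y(J)$, then $\psi(P_n)\to\psi(P)$ in $Y(J)$.*

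*(iii) If $P$ is absolutely continuous and $\sigma=\dot P+\psi(P)\in Y(J)$, then $\|P\|_{L^\infty}+\|\dot P\|_Y\le\gamma_0(|P(t_0)|+\|\sigma\|_Y)$.*

*Proof.* Let $R=\|P\|_{L^\infty}+\|\dot P\|_{L^4}+a\|\dot P\|_{W^{1,1}}$. We show that

$$\|\psi(P)\|_Y\le C(R^{3/4}+R^{5/4}), \tag{4.5}$$

which implies (i). The function $P$ is $\frac34$-Hölder with constant $R$. So the $C^{9/16}$ norm of $\psi(P)$ obeys the bound in (4.5), and $C^{9/16}(\bar J)$ embeds compactly in $H^{1/2}(J)$.

If $a>0$, set $\Psi(P)=\int_0^P(\psi')^2$. This function is continuous, and $|\Psi(P)|\le C(|P|^{1/2}+|P|^{3/2})$. We have

$$\int_J\Big|\frac d{dt}\psi(P)\Big|^2=\big[\Psi(P)\dot P\big]_{t_0}^{t_1}-\int_J\Psi(P)\ddot P. \tag{4.6}$$

Indeed, for the odd function $\psi_n$ with $\psi_n'=\min(\psi',n)$ this is an integration by parts, and we pass to the limit by monotone convergence. Multiplying (4.6) by $a$ completes the proof of (4.5). The same estimate holds for each $\psi_n$, with the same constant.

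In (ii), the compact embedding gives convergence in $H^{1/2}$. If $a>0$, then $\dot P_n\to\dot P$ uniformly and weakly in $H^1$, so the right-hand side of (4.6) converges. The weak $H^1$ convergence of $\psi(P_n)$ is therefore strong.

In (iii), we have $\|P\|_{L^\infty}\le|P(t_0)|+\|\sigma\|_{L^1}$, and the equation then bounds $\|\dot P\|_{L^4}$. If $a=0$, we conclude by (4.5).

If $a>0$, solve $\dot P_n+\psi_n(P_n)=\sigma$ with $P_n(t_0)=P(t_0)$. The same two bounds hold for $P_n$, and $P_n\to P$ uniformly by monotonicity. Multiplying $\ddot P_n+\psi_n'(P_n)\dot P_n=\dot\sigma$ by $\operatorname{sgn}\dot P_n$ and integrating gives

$$\|\ddot P_n\|_{L^1}\le|\sigma(t_0)|+\psi(|P(t_0)|)+2\|\dot\sigma\|_{L^1}.$$

Since $a\|\sigma\|_{W^{1,1}}\le C\|\sigma\|_Y$, estimate (4.5) bounds $\psi_n(P_n)$ in $Y(J)$ in the required form. The bound passes to the limit $\psi(P)$, and hence to $\dot P=\sigma-\psi(P)$. ∎

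We can now prove the main result.

**Theorem 4.3.** *Let $m\in[0,m_0]$, $\varepsilon>0$ and $|\delta|\le\bar\delta$. For each $\mathbf z^0\in\mathcal H$, the crane (1.1) has a unique trajectory satisfying (4.4) almost everywhere. It depends continuously on $\mathbf z^0$ in $\mathcal H$, uniformly in time, and $U\in L^2_{\rm loc}(\mathbb R_+)$. Moreover:*

*(a) $y(\cdot,t)=0$ and $X_{\rm p}(t)=0$ for all $t\ge2\tau+2\varepsilon$.*

*(b) $\|\mathbf z(t)\|_{\mathcal H}\le\gamma(\|\mathbf z^0\|_{\mathcal H})$ for all $t\ge0$, where $\gamma$ is of class $\mathcal K$ and depends only on $\rho,g,m_0,\varepsilon,\bar\delta$.*

*(c) If the crane starts at rest at a position $X^0>0$, then $y(s,t)\ge0$ for all $s$ and $t$: no point of the cable passes the target.*

*Proof.* By (3.9) and Lemma 4.2(i), a trajectory satisfies (4.4) if and only if

$$\mathcal D\sigma\in\delta-\Gamma[\sigma]\operatorname{Sign}\sigma,\qquad\dot P=-\psi(P)+\sigma. \tag{4.7}$$

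The initial state determines $P$ on $J_0$, and hence $\sigma|_{J_0}\in Y(J_0)$. By Proposition 3.2, the inclusion in (4.7) is system (2.1), (4.1) with $f=\sigma$. By Theorem 4.1, it has a unique solution $\sigma\in Y_{\rm loc}$.

The ODE in (4.7) then has a unique global forward solution, because $\psi$ is continuous and increasing. By Lemma 4.2(iii), $\dot P\in Y_{\rm loc}$, so $P$ defines a trajectory. This proves existence and uniqueness, and $U=\ddot X_{\rm p}-\delta\in L^2_{\rm loc}$.

For $t\ge\varepsilon$ we have $\sigma=0$, so $\dot P=-\psi(P)$. Since $\int_0^\infty dP/\psi=\varepsilon$, it follows that $P=0$ for $t\ge2\varepsilon$. By (3.9), this is (a).

Let $J=(-2\tau,2\tau+2\varepsilon)$. By (3.10) and Lemma 4.2(i), $\|\sigma\|_{Y(J_0)}$ is bounded by a class $\mathcal K$ function of $\|\mathbf z^0\|_{\mathcal H}$. By (4.2) on a bounded number of overlapping windows, so is $\|\sigma\|_{Y(J)}$. Lemma 4.2(iii) and (3.10) now give (b). None of these bounds depends on $m$.

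Let $\mathbf z_n^0\to\mathbf z^0$. By Lemma 4.2(ii), $\sigma_n\to\sigma$ in $Y(J_0)$, and by Theorem 4.1 the convergence holds in $Y(J)$. The monotonicity of $\psi$ gives $P_n\to P$ uniformly on $J$. Parts (iii) and (ii) of Lemma 4.2 then show that $\dot P_n=\sigma_n-\psi(P_n)$ converges to $\dot P$ in $Y(J)$. With (3.10), this is the continuous dependence.

In case (c), $P=X^0$ and $\sigma>0$ on $J_0$. Theorem 4.1 gives $\sigma\ge0$. Hence $\dot P\ge-\psi(P)$, and so $P\ge0$. We conclude by (3.9), since the measures $\Theta_r$ are positive. ∎

**Remark 2.** The threshold $2\tau$ is optimal. In case (c), $P(0)\ne0$. By (3.10), $\mathbf z(t)\ne0$ for all $t\le2\tau$, whatever the control.

**Remark 3.** The law (4.4) contains no clock and no controller state, because $P(t+\cdot)$ is a function of $\mathbf z(t)$. The gain $\Gamma[\sigma]$ and the integral part of $\mathcal D[\psi(P)]$ are continuous functions of the state. The terms $\dot\theta=y_{st}(1,\cdot)$ and $c\,\psi'(P)\dot P$ are defined along trajectories as $L^2_{\rm loc}$ functions, like the boundary term in the feedback of [15]. For $m=0$, the same is true of $\dot P(t)$, which is the left derivative of the window $P(t+\cdot)$ at $0$.

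## 5. Transient growth under the backstepping feedback

Let $m>0$ and $\delta=0$. We first identify the variable $\phi$ of [15], using the notation $\lambda,\beta,\mu$ of that paper. There, $\dot\phi=\mu\beta(1,t)$, the variable $\beta$ is transported from the top to the bottom in time $\tau$, and $\beta(0,t)=\lambda(0)^{-1/2}y_t(0,t)$. So $\phi-\mu\lambda(0)^{-1/2}P$ is constant along every trajectory. Since every state can be steered to zero,

$$\phi=\mu\lambda(0)^{-1/2}P.$$

Evaluating this identity at $y\equiv1$ gives $\mu=2(1+\rho/m)^{1/4}$. For $m=\rho$ this is $2.378\ldots$, in agreement with the numerical value $2.379$ in [15].

The feedback of [15] imposes $\ddot\phi+\lfloor\dot\phi\rceil^{\nu_2}+\lfloor\phi\rceil^{\nu_1}=0$. Whatever the exponents, an initial state with $P(0)=\dot P(0)=0$ therefore gives $P=0$ on $\mathbb R_+$. These trajectories form a linear space. Let $G(m)$ be the supremum of $\|\mathbf z(t)\|_{\mathcal H}/\|\mathbf z(0)\|_{\mathcal H}$ over its nonzero elements and over $t\ge0$.

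**Theorem 5.1.** *As $m\to0$,*

$$G(m)=\frac1{2\pi^2}\ln\frac\rho m+O\Big(\sqrt{\ln(\rho/m)}\Big).$$

*In particular, the stability obtained in [15] is not uniform as $m\to0$. The same holds for any family of feedback laws under which $P(0)=\dot P(0)=0$ implies $P=0$ on $\mathbb R_+$.*

*Proof.* Let $\ell=\ln(\tau/a)=\frac12\ln(\rho/m)+o(1)$. For one of the trajectories above, put $f=\dot P$, let $E(t)$ be the energy of $w=z_t$, and set

$$Z=\int_0^\tau f(-t)^2\,\frac{dt}t.$$

**Claim 1.** *If $\|\mathbf z(0)\|_{\mathcal H}=1$, then $\sup_t\|\mathbf z(t)\|^2_{\mathcal H}=Z/\pi^2+O(1)$.*

By (3.9) and the first inequality in (3.5), $X_{\rm p}$ and $\dot X_{\rm p}$ remain $O(1)$. Extend $f$ to $t<-2\tau$ so that $\|f\|_{Y(-\infty,0)}\le C$. Since $f$ is continuous and vanishes on $\mathbb R_+$, we have $a\|\dot f\|_{L^2(\mathbb R)}^2\le C$ and

$$[f]^2_{\mathbb R}=[f]^2_{(-\infty,0)}+2\int_0^\infty f(-t)^2\frac{dt}t=2Z+O(1).$$

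The second part of Proposition 3.2(ii) gives $E(t)\le Z/\pi^2+C$. The first part gives

$$2\pi^2E(\tau)\ge[f]^2_{(-\tau,\tau)}\ge2\int_0^\tau f(-t)^2\Big(\frac1t-\frac1{t+\tau}\Big)dt\ge2Z-C.$$

**Claim 2.** *If $\|\mathbf z(0)\|_{\mathcal H}=1$, then $\sqrt Z\le\ell/\pi+C\sqrt\ell$.*

Take the extension $\tilde f$ of $f|_{J_0}$ with $[\tilde f]_{\mathbb R}^2\le2\pi^2$. Its harmonic extension $\Phi$ to the upper half-plane has Dirichlet integral $[\tilde f]^2_{\mathbb R}/(2\pi)\le\pi$. Put

$$\varphi(\eta)=\frac1\pi\int_0^\pi\Phi(e^{\eta+i\vartheta})\,d\vartheta.$$

Conformal invariance and the Cauchy–Schwarz inequality give

$$\int_{\mathbb R}|\varphi'|^2\le1,\qquad\int_{\mathbb R}|\tilde f(-e^\eta)-\varphi(\eta)|^2\,d\eta\le\pi^2. \tag{5.1}$$

Since $f(0)=0$, we have $\int_0^af(-t)^2\,dt/t\le a\|\dot f\|^2_{L^2(J_0)}\le C$. Also $\int_{\tau/e}^\tau f(-t)^2\,dt/t\le C$. With (5.1), these bounds give $|\varphi(\ln a)|+|\varphi(\ln\tau)|\le C$.

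Subtract from $\varphi$ its affine interpolant on $[\ln a,\ln\tau]$, an interval of length $\ell$. Wirtinger's inequality then yields

$$\|\varphi\|_{L^2(\ln a,\ln\tau)}\le\ell/\pi+C\sqrt\ell.$$

The claim follows from (5.1) and the bound on $(0,a)$.

**Claim 3.** *There is a trajectory with $Z\ge(\ell^2/\pi^2-C\ell)\,\|\mathbf z(0)\|^2_{\mathcal H}>0$.*

Let $\varphi(\eta)=\sin(\pi(\ln\tau-\eta)/\ell)$ on $[\ln a,\ln\tau]$, and $\varphi=0$ elsewhere. Set $\tilde f(t)=\varphi(\ln|t|)$ and $P(t)=\int_0^t\tilde f$ on $J_0$. Then $P(0)=\dot P(0)=0$ and $Z=\ell/2$.

Dirichlet's principle, applied to the extension $\varphi(\ln|\cdot|)$ to the half-plane, gives

$$[\tilde f]^2_{\mathbb R}\le2\pi^2\int|\varphi'|^2=\pi^4/\ell.$$

We also have $a\|\tilde f'\|^2_{L^2}\le2\pi^2/\ell^2$ and $|\tilde f(t)|\le\min\big(1,\frac\pi\ell\ln^+(\tau/|t|)\big)$. By (3.5), $X_{\rm p}(0)$ and $\dot X_{\rm p}(0)$ are $O(1/\ell)$. Proposition 3.2(ii) now gives

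$$\|\mathbf z(0)\|^2_{\mathcal H}\le\frac{\pi^2}{2\ell}+\frac C{\ell^2},$$

which proves the claim for large $\ell$.

The three claims give $G(m)=\ell/\pi^2+O(\sqrt\ell)$. By linearity, the same amplification occurs for arbitrarily small initial states. This excludes a uniform stability estimate. ∎

## 6. Conclusions and future works

Finite-time stabilization of the crane survives the removal of the load, but the feedback has to be changed. Imposing an autonomous second-order ODE on the predicted position of the load produces a logarithmic amplification as $m\to0$. A relay that exploits the monotonicity of the kernel avoids it. It also stops the crane in any fixed time larger than $2\tau$ and rejects bounded disturbances on the platform.

Several questions remain. The law (4.4) is discontinuous, and we have not determined whether the relay can be replaced by a continuous function of the state. The law needs the whole state and the exact value of $m$, and its behaviour under sampling and measurement noise has not been studied. Finally, restoring the inertia of the load raises the order of the equation for $P$, and the kernel of that model is not covered by Proposition 3.1.
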